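# Markov Chains versus Independent Samples in Normed Spaces: A Cube Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{Y_i\}$ be a stationary Markov chain with a spectral gap, let $\{Y_i'\}$ be independent samples from its stationary distribution, and let $f_1,\dots,f_n$ be centered functions with values in a $k$-dimensional normed space. We ask how far apart the norms of $\sum f_i(Y_i)$ and $\sum f_i(Y_i')$ can be. John's theorem bounds their ratio, in root mean square, by $O(\sqrt k)$. We show that the correct order is $k^{1/3}$ in both directions, up to powers of $\log k$. The bounds do not depend on $n$, the number of states, or the size of the functions. Walks on constant degree expanders attain both extremes. The upper bound for the Markov sum also holds for expected norms, and has the optimal power of the spectral gap.

## 1 Introduction

A random walk on an expander is a standard substitute for independent samples. It produces $n$ elements of $[N]$ from $\log_2 N+O(n)$ random bits, and Gillman [G98] showed that bounded scalar sums along the walk still obey a Chernoff bound. This has been extended to Euclidean vectors [K07], to matrices [GLSS18, NSW24], and to $L_p$ spaces [NRR20]. Each of these results takes an estimate for independent sums in a particular space and proves it for Markov chains.

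We work in the following setting. The chain $\{Y_i\}$ is stationary on $[N]$, with transition matrix $A$ and marginal law $\mu$. With $E_\mu$ denoting the averaging operator, put
$$\lambda=\|A-E_\mu\|_{L_2(\mu)\to L_2(\mu)},\qquad \delta=1-\lambda>0 .$$
The variables $Y_i'$ are independent with law $\mu$. The functions $f_1,\dots,f_n$ map $[N]$ to a real $k$-dimensional normed space $X$, and have mean $0$ under $\mu$. We write
$$S=\sum_{i=1}^nf_i(Y_i),\qquad S'=\sum_{i=1}^nf_i(Y_i'),$$
and $\|V\|_q=(\mathbb E\|V\|^q)^{1/q}$ for a random vector $V$.

Rao used generic chaining to obtain a bound that holds for every norm.

**Theorem 1.1** ([R25]). *Suppose that the chain is reversible and that $\|f_i(v)\|\le1$ for all $i,v$. Let $G$ be the centered Gaussian vector with the covariance of $S'$. Then*
$$\mathbb E\|S\|\le \frac{Ck}{\delta}+\frac{C}{\sqrt\delta}\,\mathbb E\|G\| .$$

Rao concludes that for large $n$ the chain satisfies bounds like those for independent samples. This suggests comparing the two sums directly, for every $n$. *How far apart can the norms of $S$ and $S'$ be in dimension $k$?*

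The Gaussian is a poor intermediary for this question. If $n=1$ and $f_1(Y_1)$ is uniform on $\{\pm e_1,\dots,\pm e_k\}$, then $S$ and $S'$ both have norm $1$. However, $\mathbb E\|G\|$ has order $\sqrt k$ in $\ell_1^k$ and order $\sqrt{\log k/k}$ in $\ell_\infty^k$. Coupling the chain with independent blocks, as in [Y94], costs a mixing time, which grows with $N$.

The best bound we know of in terms of $k$ and $\delta$ alone comes from John's theorem [J48]. In a Euclidean space $\|S\|_2$ and $\|S'\|_2$ agree up to a factor $\sqrt{2/\delta}$, so in $X$ they agree up to $\sqrt{2k/\delta}$. Covariances alone cannot give much more. For example, sum the rows of a Hadamard matrix with the pairwise independent signs given by plus or minus a random column. The result has $\ell_\infty$ norm $k$, while independent signs give $O(\sqrt{k\log k})$.

We show that for Markov chains the exponent $1/2$ can be lowered to $1/3$. Neither boundedness nor reversibility is assumed.

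**Theorem 1.2.** *There is a universal constant $C$ such that, for $q=1$ and $q=2$,*
$$\|S\|_q\le C\,\frac{k^{1/3}\log^2(2k)}{\delta^{2/3}}\,\|S'\|_q .$$

There is also a limit on how much cancellation the chain can create.

**Theorem 1.3.** *There is a universal constant $C$ such that*
$$\|S'\|_2\le C\,\frac{k^{1/3}\log^5(2k)}{\delta^{5/3}}\,\|S\|_2 .$$

The power of $k$ is optimal in both theorems, and so is the power of $\delta$ in the first.

**Theorem 1.4.** *There is a universal constant $c>0$ with the following properties.*

1. *If $k\ge2$ and $\log^3(2k)/k\le\delta\le1/2$, then there are a reversible chain with $\lambda\le1-\delta$, a $k$-dimensional normed space, and centered functions for which $\mathbb E\|S\|\ge c\,k^{1/3}\delta^{-2/3}\|S'\|_2>0$.*
2. *For every $k$ there are a reversible chain with $\lambda\le1/2$, a $k$-dimensional normed space, and centered functions for which $\mathbb E\|S'\|\ge c\,k^{1/3}\|S\|_2>0$.*

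We outline the proof of Theorem 1.2 for constant $\delta$, ignoring logarithms. In a suitable Euclidean structure, all but $k/R^2$ of the terms have length at most $R$. We add centered noise to the sum of these terms, after which its law is nearly the same for the chain as for independent samples. Gaussian noise may have far too large a norm, so we use a Poisson sum of the vectors $f_i(v)$ themselves. Taking its intensity to be a perfect square gives the analytic estimates of Gaussian smoothing at a cost of only $R\|S'\|_2$. The costs $k/R^2$ and $R$ balance at $R=k^{1/3}$. Theorem 1.3 then follows by duality.

### 1.1 Expander walks

**Derandomization.** Replacing independent samples by an expander walk can increase the expected norm by a factor of order $k^{1/3}$, and by no more, up to logarithms. We show in Section 3.1 that every generator with seed length $O(n+\log N)$ loses a factor $\Omega(k^{1/3})$ for some norm. Thus expander walks are optimal among such generators, up to logarithms.

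**Nonlinear spectral gaps.** Take $n=2$ and $f_2=-f_1$. The largest value of $\|S'\|_2^2/\|S\|_2^2$ is then the reciprocal of the nonlinear spectral gap of $A$ with respect to $X$. Naor [N17] proved, for symmetric $A$, that in this case $\|S'\|_2\le C\delta^{-1}\log(2k)\|S\|_2$; see also [N21]. Theorem 1.3 extends this comparison to walks of arbitrary length. By Theorem 1.4, the logarithm must then become a power of $k$.

### 1.2 Future work

We do not know whether the logarithms can be removed. For Theorem 1.3, we have not determined the optimal power of $\delta$, or whether the bound holds for first moments. It would also be interesting to know whether any two chains with the same stationary law and constant gap are comparable with exponent $1/3$.

## 2 Preliminaries

The letters $C$ and $c$ denote positive universal constants, and $\ell=\log(2k)$. We assume that $\mu$ has full support, and we call $\lambda$ the *parameter* of the chain. Independent samples form a chain with parameter $0$. By Jensen's inequality, deleting terms from a sum of independent centered vectors does not increase $\|\cdot\|_2$.

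Let $i<j$. If $V$ is a function of $Y_1,\dots,Y_i$ and $W$ is a function of $Y_j$, both with values in a Euclidean space, then conditioning on $Y_1,\dots,Y_i$ gives
$$|\mathbb E\langle V,W-\mathbb EW\rangle|\le\lambda^{j-i}\|V\|_2\|W\|_2 .\tag{1}$$
Hence, for functions $g_i$ with values in a Euclidean space,
$$\mathbb E\Big|\sum_i\big(g_i(Y_i)-\mathbb Eg_i(Y_i)\big)\Big|^2\le\frac2\delta\sum_i\mathbb E|g_i(Y_i)|^2 .\tag{2}$$
John's theorem provides a Euclidean norm on $X$ with $|x|_J\le\|x\|\le\sqrt k\,|x|_J$. Together with (2), it gives
$$\|S\|_2\le\sqrt{2k/\delta}\,\|S'\|_2 .\tag{3}$$

To *truncate* a centered vector $V$ on an event $E$ is to replace it by $V1_{E^c}-\mathbb E[V1_{E^c}]$. This changes it by $V1_E-\mathbb E[V1_E]$. Suppose that the terms of $S$ have norm at most $a$. Truncate the $i$th term on an event $E_i$ determined by $Y_i$, where $\sum\Pr[E_i]\le p$ and $p\ge1$. The change $\Delta$ in the sum has norm at most $a(p+\sum1_{E_i})$, so by (2),
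$$\|\Delta\|_2\le a\big(2p+\sqrt{2p/\delta}\big)\le 4ap/\delta .\tag{4}$$

The next estimate is a standard moment expansion, as in [NRR20].

**Lemma 2.1.** *Suppose that $\lambda\le1/2$. Let $\xi_i$ be a centered real function of $Y_i$, with $|\xi_i|\le1$ and $\sum\mathbb E\xi_i^2\le1$. Then $\mathbb E(\sum\xi_i)^4\le C$.*

*Proof.* Let $\sigma_i=\|\xi_i\|_2$. For $a\le b\le c\le d$,
$$\mathbb E\,\xi_a\xi_b\xi_c\xi_d=\langle\xi_a,(A^{b-a}-E_\mu)\,\xi_b\,A^{c-b}\,\xi_c\,(A^{d-c}-E_\mu)\,\xi_d\rangle_{L_2(\mu)} .$$
Splitting $A^{c-b}$ as $E_\mu+(A^{c-b}-E_\mu)$ bounds this by $2^{a-b}2^{c-d}\sigma_a\sigma_b\sigma_c\sigma_d+2^{a-d}\sigma_a\sigma_d$. Both expressions have sum at most $C$ over $a\le b\le c\le d$. ∎

### 2.1 Poisson sums

Let $\eta$ be a finitely supported measure on $X$. Define $P_\eta=\sum_xM_x\,x$, where the $M_x$ are independent Poisson variables with means $\eta(x)$, and put $Z_\eta=P_\eta-\int x\,d\eta$. Computing cumulants gives
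$$\mathbb E|Z_\eta|_J^2=\int|x|_J^2\,d\eta,\qquad \mathbb E|Z_\eta|_J^4\le3\Big(\int|x|_J^2\,d\eta\Big)^2+\int|x|_J^4\,d\eta .\tag{5}$$
If $\eta$ is random, we sample it first and define $P_\eta$ and $Z_\eta$ conditionally on it. Additivity of Poisson variables and Jensen's inequality show that, for random measures as well,
$$\eta\le\eta_1+\eta_2\quad\Longrightarrow\quad\|Z_\eta\|_2\le\|Z_{\eta_1}\|_2+\|Z_{\eta_2}\|_2 .\tag{6}$$

**Lemma 2.2.** *Let $\beta_1,\dots,\beta_r$ be independent random symmetric measures of mass at most $1$ on a finite subset of $X$. Given these, sample $\zeta_j$ from $\beta_j$ independently, with any missing mass placed at $0$. Then for $L\ge\ell$,*
$$\Big\|\sum\zeta_j\Big\|_2\le2\,\big\|Z_{\sum\mathbb E\beta_j}\big\|_2\qquad\text{and}\qquad\big\|Z_{L\sum\beta_j}\big\|_2\le CL\,\Big\|\sum\zeta_j\Big\|_2 .$$

*Proof.* We can realize $Z_{\sum\mathbb E\beta_j}$ as $\sum_j\sum_{t\le M_j}\zeta_{j,t}$, where the $M_j$ are Poisson with mean $1$ and the $\zeta_{j,t}$ are independent copies of $\zeta_j$. Its conditional expectation given $(\zeta_{j,1})_j$ is $(1-1/e)\sum_j\zeta_{j,1}$. This proves the first inequality.

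For the second, let the $M_j$ have mean $L$, and let the $\zeta_{j,t}$ be conditionally independent samples from $\beta_j$. Then $Z_{L\sum\beta_j}$ has the law of $\sum_{t\ge1}T_t$, where $T_t=\sum_j1_{M_j\ge t}\,\zeta_{j,t}$. Deleting terms gives $\|T_t\|_2\le\|\sum\zeta_j\|_2$. John's theorem gives
$$\|T_t\|_2^2\le k\Pr[M_1\ge t]\,\Big\|\sum\zeta_j\Big\|_2^2\le e^{3L-t}\Big\|\sum\zeta_j\Big\|_2^2 .$$
Sum the first bound over $t\le3L$ and the second, after taking square roots, over $t>3L$. ∎

Our Euclidean structure is a variant of the Lewis position [L78]. In statistics it appears as an M-estimator of scatter [M76].

**Lemma 2.3.** *Let $\nu$ be a finitely supported measure whose support spans $X$, and let $R>0$. There is an inner product on $X$, with norm $|\cdot|$, such that the vectors $\bar x=\min(1,R/|x|)\,x$ satisfy, for all $u\in X$,*
$$\int\langle u,\bar x\rangle\,x\,d\nu=u,\qquad\int\langle u,\bar x\rangle^2d\nu\le|u|^2,\qquad\nu(|x|>R)\le k/R^2 .\tag{7}$$

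*Proof.* Identify $X$ with $\mathbb R^k$, and let $\omega(t)=\int_0^t\min(s,R)\,ds$. Over positive definite matrices $Q$, minimize
$$\int\omega\big(\sqrt{x^TQx}\big)\,d\nu-\tfrac12\log\det Q .$$
The integral is nonnegative and grows like $\|Q\|^{1/2}$. So the expression tends to infinity when $\|Q\|\to\infty$ or $\det Q\to0$, and a minimizer exists. Set $\langle x,y\rangle=x^TQy$. The gradient vanishes at $Q$, which means that $\int\bar x\,x^Td\nu=Q^{-1}$. This is the first claim. The second follows from $\langle u,\bar x\rangle^2\le\langle u,\bar x\rangle\langle u,x\rangle$. Summing it over an orthonormal basis gives $\int|\bar x|^2d\nu\le k$, which implies the third. ∎

## 3 Proof of Theorems 1.2 and 1.3

We first use Lindeberg's replacement method to show that certain entire functions cannot distinguish a chain with a small parameter from independent samples.

**Lemma 3.1.** *Let $k\ge2$. Let $U_1,\dots,U_r\in\mathbb R^k$ be functions of the successive states of a stationary chain with parameter $\rho\le1/2$, with $|U_j|\le1$. Let $U_1',\dots,U_r'$ be independent with the same marginals. Suppose that $\Phi$ is entire on $\mathbb C^k$, is real on $\mathbb R^k$, and satisfies*
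$$|\Phi(u+\mathrm iy)|\le e^{|y|^2/2}\qquad(u,y\in\mathbb R^k).\tag{8}$$
*Then for every integer $d\ge1$,*
$$\Big|\mathbb E\Phi\Big(\sum U_j\Big)-\mathbb E\Phi\Big(\sum U_j'\Big)\Big|\le C\big(2^{-d}+\rho k^{d/2}\big)\sum\mathbb E|U_j|^2 .$$

*Proof.* Take the $U_j'$ independent of the chain. Put $V_j=U_1+\dots+U_j$ and $\sigma_j^2=\mathbb E|U_j|^2$. The function $\Phi_j(z)=\mathbb E\Phi(z+U_{j+1}'+\dots+U_r')$ again satisfies (8), and the difference to be estimated is
$$\sum_j\mathbb E\big[\Phi_j(V_{j-1}+U_j)-\Phi_j(V_{j-1}+U_j')\big].\tag{9}$$

For real $v$, expand $\Phi_j(v+x)=\sum_\alpha c_{j,\alpha}(v)x^\alpha$. By Cauchy's estimate on a circle of radius $2$, the part of degree $t$ is at most $e^2(|x|/2)^t$ in absolute value for real $x$. So for $|x|\le1$,
$$\Phi_j(v+x)=\Phi_j(v)+\langle\mathbf c_j(v),\mathbf m(x)\rangle+O(2^{-d}|x|^2),$$
where
$$\mathbf c_j(v)=\big(k^{-|\alpha|/2}c_{j,\alpha}(v)\big)_{1\le|\alpha|\le d},\qquad\mathbf m(x)=\big(k^{|\alpha|/2}x^\alpha\big)_{1\le|\alpha|\le d}.$$
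Here $|\mathbf m(x)|^2\le\sum_{t=1}^dk^t|x|^{2t}\le2k^d|x|^2$.

Cauchy's estimate on a circle of radius $1$ shows that $v\mapsto\Phi_j(v+z)$ is $e^2$-Lipschitz on $\mathbb R^k$ for every $z\in\mathbb C^k$ with $|z|\le1$. Parseval's identity on the torus $|z_1|=\dots=|z_k|=k^{-1/2}$ then gives
$$|\mathbf c_j(v)-\mathbf c_j(v')|\le e^2|v-v'| .$$

Up to an error $O(2^{-d}\sigma_j^2)$, the $j$th term of (9) equals
$$\mathbb E\big\langle\mathbf c_j(V_{j-1}),\mathbf m(U_j)-\mathbb E\mathbf m(U_j)\big\rangle=\sum_{i<j}\mathbb E\big\langle\mathbf c_j(V_i)-\mathbf c_j(V_{i-1}),\mathbf m(U_j)-\mathbb E\mathbf m(U_j)\big\rangle .$$
By (1), this is at most $Ck^{d/2}\sum_{i<j}\rho^{j-i}\sigma_i\sigma_j$ in absolute value. Summing over $j$ gives at most $C\rho k^{d/2}\sum\sigma_j^2$. ∎

Next we construct the noise. Assume for now that
$$k\ge2,\qquad\|f_i(v)\|\le1,\qquad\|S'\|_2\le1,\qquad\text{the vectors }f_i(v)\text{ span }X.\tag{10}$$
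Let $\varepsilon_i$ be independent random signs, and let $\nu$ be the sum over $i$ of the laws of $\varepsilon_if_i(Y_i')$. Fix $1\le R\le\sqrt k$, and equip $X$ with the inner product of Lemma 2.3. Then
$$\int|x|_J^4\,d\nu\le\int|x|_J^2\,d\nu\le1,\qquad\|Z_\nu\|_2\le C\ell,\qquad\|u\|\le|u|\quad(u\in X).\tag{11}$$
The first bound holds because $\int|x|_J^2d\nu=\mathbb E|S'|_J^2$. The second follows from (6), Lemma 2.2, and the symmetrization inequality $\|\sum\varepsilon_if_i(Y_i')\|_q\le2\|S'\|_q$. For the third, let $t\in X^*$ have norm $1$. By (7) and the Cauchy–Schwarz inequality,
$$t(u)=\int\langle u,\bar x\rangle\,t(x)\,d\nu\le|u|\,\big(\mathbb E\,t(S')^2\big)^{1/2}\le|u| .$$

**Proposition 3.2.** *In this setting, let $U_1,\dots,U_r\in X$ be centered functions of the successive states of a finite stationary chain with parameter at most $k^{-11\ell}$. Suppose that*
$$|U_j|\le1,\qquad\sum_j\mathbb E\langle y,U_j\rangle^2\le|y|^2/R^2\quad(y\in X).\tag{12}$$
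*Let $U=\sum U_j$, and let $U'=\sum U_j'$ be the independent sum with the same marginals. Then*
$$\|U\|_2\le\|U'\|_2+C\ell^2 .$$

*Proof.* For $u\in X$, define the measure
$$\nu_u(x)=\big(1+\tfrac12\langle u,\bar x\rangle\big)^2\nu(x).$$
Since $\nu$ is symmetric, (7) gives $\int x\,d\nu_u=u$. Thus $P_{\nu_u}=u+Z_{\nu_u}$. Put $W=P_{\nu_U}$ and $W'=P_{\nu_{U'}}$. By Jensen's inequality and the triangle inequality,
$$\|U\|_2\le\|W\|_2,\qquad\|W'\|_2\le\|U'\|_2+\|Z_{\nu_{U'}}\|_2 .$$
We show that $\|W\|_2^2\le\|W'\|_2^2+C$ and that $\|Z_{\nu_{U'}}\|_2\le C\ell^2$.

*Comparing $W$ and $W'$.* Let $F(w)=\min(k^{-6}\|w\|^2,1)$ and $\Phi(u)=\mathbb EF(P_{\nu_u})$. Explicitly,
$$\Phi(u)=\sum_{(n_x)}F\Big(\sum_xn_xx\Big)\prod_xe^{-\nu_u(x)}\frac{\nu_u(x)^{n_x}}{n_x!},$$
where the $n_x$ range over the nonnegative integers. Each $\nu_u(x)$ is a polynomial in $u$, so this series defines an entire function. Every complex number $a$ satisfies $|a^2|-\operatorname{Re}(a^2)=2(\operatorname{Im}a)^2$. Hence for $z=u+\mathrm iy$,
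$$|\Phi(z)|\le\exp\sum_x\big(|\nu_z(x)|-\operatorname{Re}\nu_z(x)\big)=\exp\Big(\frac12\int\langle y,\bar x\rangle^2d\nu\Big)\le e^{|y|^2/2}.$$
Apply Lemma 3.1 with $d=\lceil7\log_2k\rceil$. Since $d/2+7\le11\ell$ and $\sum\mathbb E|U_j|^2\le k$, we obtain
$$|\mathbb EF(W)-\mathbb EF(W')|\le Ck^{-6}.$$

Lemma 2.1, applied to each coordinate, gives $\mathbb E|U|^4\le Ck^2$. Since $\nu_u\le(1+R|u|)^2\nu$, (5) and (11) give $\mathbb E\|Z_{\nu_u}\|^4\le4k^2(1+R|u|)^4$. Using $\|U\|\le|U|$ and $R\le\sqrt k$, we find that $\mathbb E\|W\|^4\le Ck^6$. Therefore
$$\mathbb E\|W\|^2\le k^6\,\mathbb EF(W)+k^{-6}\,\mathbb E\|W\|^4\le\mathbb E\|W'\|^2+C .$$

*Bounding the noise.* Fix $x$, and put
$$\xi_j=\langle U_j',\bar x\rangle,\qquad H_x=\sum_j\xi_j,\qquad V_x=\sum_j\xi_j^2 .$$
The $\xi_j$ are independent and centered, with $|\xi_j|\le\sqrt k$ and $\mathbb EV_x\le1$ by (12). In particular $\mathbb EH_x^4\le3+k\le4k$. With $L=200\ell$, we claim that
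$$\Pr[H_x^2>L(1+V_x)]\le k^{-3}.\tag{13}$$
This is the usual symmetrization bound for self-normalized sums. Mark an independent copy by a tilde. With probability at least $1/2$ we have $|\tilde H_x|\le2$ and $\tilde V_x\le4$. If the event in (13) also occurs, then
$$\Big(\sum_j(\xi_j-\tilde\xi_j)\Big)^2>\frac L4(1+V_x)\ge\frac L{32}\sum_j(\xi_j-\tilde\xi_j)^2 .$$
Conditionally on the values $|\xi_j-\tilde\xi_j|$, Hoeffding's inequality bounds the probability that the left side exceeds the right side by $2e^{-L/64}$. As $4e^{-L/64}\le k^{-3}$, this proves (13).

Let $r_x$ equal $H_x^2$ on the event in (13), and $0$ otherwise. By the Cauchy–Schwarz inequality, $\mathbb Er_x\le2/k$. Define $\beta_j(x)=\langle U_j',\bar x\rangle^2\nu(x)$. Then
$$\nu_{U'}(x)\le(2+H_x^2)\,\nu(x)\le(2+L)\,\nu(x)+L\sum_j\beta_j(x)+r_x\nu(x).$$
We apply (6) to the three measures on the right. The first contributes at most $(3+L)\|Z_\nu\|_2\le C\ell^2$. The third contributes at most $\sqrt2$, by (5), (11) and John's theorem. For the second, the $\beta_j$ are independent and symmetric. They have mass at most $|U_j'|^2\le1$ by (7), and $\sum\mathbb E\beta_j\le\nu$ by (12). The two inequalities of Lemma 2.2 therefore give
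$$\big\|Z_{L\sum\beta_j}\big\|_2\le CL\,\|Z_\nu\|_2\le C\ell^2 .\qquad∎$$

To reach the hypotheses of Proposition 3.2, we remove the large terms and group the others into blocks.

*Proof of Theorem 1.2.* Put $K=(k/\delta^2)^{1/3}$, and scale so that $\|S'\|_q=1$.

*Reduction to bounded functions.* By symmetrization,
$$\mathbb E\max_i\|f_i(Y_i')\|^q\le\mathbb E\Big\|\sum\varepsilon_if_i(Y_i')\Big\|^q\le2^q .$$
So with probability at least $1/2$, no term has norm greater than $4$. Let $a_i=\|f_i\|1_{\|f_i\|>4}$. Restricting the expected maximum to the disjoint events on which only the $i$th term exceeds $4$, we get
$$\sum\mathbb E_\mu a_i\le\sum\mathbb E_\mu a_i^q\le8 .$$
Truncate each $f_i$ on $\{\|f_i\|>4\}$. This changes $S$ by a vector of norm at most $8+\sum a_i(Y_i)$. The $L_q$ norm of this quantity is at most $C/\sqrt\delta\le CK$, where we use (2) if $q=2$. In the same way $S'$ changes by at most $C$ in $L_q$.

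The new functions have norm at most $8$. The Hoffmann-Jørgensen inequality [LT91, Theorem 6.20] gives $\|S'\|_2\le C(\|S'\|_1+\max_{i,v}\|f_i(v)\|)$, so the new sum has $\|S'\|_2\le C$ for either value of $q$. After rescaling, it suffices to prove $\|S\|_2\le CK\ell^2$ when $\|f_i(v)\|\le1$ and $\|S'\|_2\le1$.

The desired bound increases with $k$, so we may replace $X$ by the span of the vectors $f_i(v)$. If $k\delta\le1$, then $\sqrt{k/\delta}\le K$ and (3) suffices. We may therefore assume $k\delta>1$, and then (10) holds. Choose
$$R=\sqrt\delta\,K,\qquad p=k/R^2=\delta K .$$
Then $p\ge1$ and $1\le R\le\sqrt k$. We use the inner product associated with this $R$.

*Removing long terms.* Let $h_i$ be the truncation of $f_i$ on $\{|f_i|>R\}$. By (7), these events have total probability at most $p$. Applying (4) to the chain and to the independent samples gives
$$\Big\|S-\sum h_i(Y_i)\Big\|_2\le4K,\qquad\Big\|\sum h_i(Y_i')\Big\|_2\le5p .\tag{14}$$
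We also have $\|h_i(v)\|\le2$, and $\sum_i\mathbb E_\mu\langle y,h_i\rangle^2\le|y|^2$ by (7).

*Forming blocks.* Let $m=\lceil11\ell^2/\delta\rceil$. Append zero functions so that $2m$ divides $n$, and split $[n]$ into intervals of length $m$. We treat the odd intervals; the even ones are identical. The paths of the chain on the odd intervals form a stationary chain with parameter at most $\lambda^m\le k^{-11\ell}\le 1/2$.

Let $B_j$ be the sum of $h_i(Y_i)$ over the $j$th odd interval, and let $B_j'$ be independent with the same marginals. Grouping the terms of $\sum B_j'$ by their position within an interval gives $m$ sums, each distributed as a subsum of $\sum h_i(Y_i')$. By (14),
$$\Big\|\sum B_j'\Big\|_2\le5mp .$$
Moreover $\|B_j\|\le2m$, and (2) gives $\sum_j\mathbb E\langle y,B_j\rangle^2\le2|y|^2/\delta$. Hence
$$\sum_j\Pr[|B_j|>K]\le\frac{2k}{\delta K^2}=2p .$$
Let $2KU_j$ be the truncation of $B_j$ on $\{|B_j|>K\}$. The $U_j$ satisfy (12), because $R^2=\delta K^2$. By (4), this truncation changes each of $\sum B_j$ and $\sum B_j'$ by at most $Cmp$ in $\|\cdot\|_2$. Proposition 3.2 now gives
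$$\Big\|\sum B_j\Big\|_2\le2K\|U\|_2+Cmp\le2K\|U'\|_2+CK\ell^2+Cmp\le C(K\ell^2+mp).$$
Since $mp\le CK\ell^2$, this and (14) complete the proof. ∎

For the reverse inequality, we find an additive functional that nearly norms $S'$, move it to the chain, and apply Theorem 1.2 in $X^*$. The first step is a version of Pisier's argument for the $K$-convexity constant [P80]. The second uses Gordin's martingale decomposition [G69]; a related decomposition for expander walks appears in [GLSS18].

*Proof of Theorem 1.3.* In this proof $\langle\cdot,\cdot\rangle$ is the pairing of $X^*$ with $X$, and $(\phi,f)=\mathbb E_\mu\langle\phi,f\rangle$. For a tuple $\phi=(\phi_1,\dots,\phi_n)$ of centered $X^*$-valued functions, write $\mathcal N(\phi)=\|\sum\phi_i(Y_i')\|_2$.

Choose an $X^*$-valued function $\Theta$ of $Y_1',\dots,Y_n'$ with $\|\Theta\|_2=1$ and $\mathbb E\langle\Theta,S'\rangle=\|S'\|_2$. Let $\Theta=\sum_j\Theta_j$ be its Hoeffding decomposition by degree, so that $\Theta_1=\sum\phi_i(Y_i')$ with centered $\phi_i$. Since $S'$ has degree $1$,
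$$\sum_i(\phi_i,f_i)=\|S'\|_2 .\tag{15}$$

For $0\le t\le1$, the function $\sum t^j\Theta_j$ is obtained from $\Theta$ by resampling each coordinate with probability $1-t$ and averaging. It therefore has $\|\cdot\|_2$ norm at most $1$. Orthogonality and John's theorem give $\|\Theta_j\|_2\le\sqrt k$. So for $d=\lceil\log_2 (2k)\rceil$, the polynomial $\sum_{j\le d}t^j\Theta_j$ has norm at most $2$ on $[0,1/2]$. Markov's inequality for polynomials bounds its derivative at $0$ by $8d^2$. Thus
$$\mathcal N(\phi)\le C\ell^2 .$$

Let $A^*$ be the adjoint of $A$ in $L_2(\mu)$, which is also a Markov operator preserving $\mu$. Define $g_1=\phi_1$, $g_{n+1}=0$, and
$$g_i=\sum_{t\ge0}(A^*A)^t(\phi_i-A^*\phi_{i-1})\qquad(2\le i\le n).$$
Put $\psi_i=g_i-Ag_{i+1}$ and $T=\sum\psi_i(Y_i)$.

Deleting or shifting the entries of a tuple does not increase $\mathcal N$. By Jensen's inequality, neither does applying a $\mu$-preserving Markov operator to each entry. By John's theorem, applying $(A^*A)^t$ multiplies $\mathcal N$ by at most $\sqrt k\,\lambda^{2t}$. Hence
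$$\mathcal N(\psi)\le C\,\mathcal N(\phi)\sum_{t\ge0}\min\big(1,\sqrt k\,\lambda^{2t}\big)\le C\ell^3/\delta .$$
Theorem 1.2 in $X^*$ gives $\|T\|_2\le Ck^{1/3}\delta^{-5/3}\ell^5$.

Finally, let $F_i=\sum_{j\ge i}A^{j-i}f_j$, so that $f_i=F_i-AF_{i+1}$. Then
$$S=F_1(Y_1)+\sum_{i=2}^n\big(F_i(Y_i)-AF_i(Y_{i-1})\big),$$
and the same formula holds for $T$ with $g_i$ in place of $F_i$. The terms are martingale differences, so
$$\begin{aligned}\mathbb E\langle T,S\rangle&=(g_1,F_1)+\sum_{i\ge2}\big((I-A^*A)g_i,F_i\big)\\&=(\phi_1,F_1)+\sum_{i\ge2}(\phi_i-A^*\phi_{i-1},F_i)=\sum_i(\phi_i,f_i).\end{aligned}$$
By (15), $\|S'\|_2=\mathbb E\langle T,S\rangle\le\|T\|_2\|S\|_2$. ∎

### 3.1 Optimality of Theorems 1.2 and 1.3

A constant degree expander has few walks. We use them to define a norm that is large on the sum along a walk and small on a typical independent sum.

*Proof of Theorem 1.4.* For the second part, take $\delta=1/2$. In both parts, set
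$$b=\lfloor1/(2\delta)\rfloor,\qquad s=\lfloor(k/b)^{1/3}\rfloor,\qquad d=bs^2 .$$
The assumptions give $s\ge1$, $sd\le k$, $\log b\le Cs$, and $bs\ge c\,k^{1/3}\delta^{-2/3}$.

For a universal constant $D$, there is a $D$-regular multigraph whose random walk has parameter at most $1/2$, on an even number $N$ of vertices with $b^2e^{2s}\le N\le4b^2e^{2s}$. Indeed, one may take a fixed power of a Margulis–Gabber–Galil graph. These graphs exist for every square number of vertices, and have degree $8$ and parameter at most $5\sqrt2/8$ [HLW06, Section 8]. Our chain moves along a random edge with probability $2\delta$, and otherwise stays in place. It is reversible with uniform stationary law, and $\lambda\le1-\delta$.

*The vectors.* We claim that there are unit vectors $x_1,\dots,x_N\in\mathbb R^d$ with $x_{v+N/2}=-x_v$ for $v\le N/2$, such that
$$\frac1N\sum_ve^{s\langle x_w,x_v\rangle}\le1+\frac6b\qquad\text{for all }w.\tag{16}$$
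Choose $x_1,\dots,x_{N/2}$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Fix $w\le N/2$, condition on $x_w$, and put $\zeta_v=e^{-s}(\cosh(s\langle x_w,x_v\rangle)-1)\in[0,1]$ for $v\le N/2$. For $v\ne w$ these variables are independent, with mean at most $e^{-s}(e^{s^2/(2d)}-1)\le e^{-s}/b$.

Let $\Delta=Ne^{-s}/b\ge\sqrt N$. Since $e^\zeta\le1+2\zeta$ on $[0,1]$, we have $\mathbb E\exp\sum_{v\ne w}\zeta_v\le e^\Delta$. So this sum exceeds $2\Delta$ with probability at most $e^{-\Delta}<1/N$. By a union bound, some choice of the vectors has $\sum_v\zeta_v\le3\Delta$ for every $w$, and this is (16).

*The norm.* Let $n=sb$, and split $[n]$ into $s$ intervals of length $b$. For $i$ in the $j$th interval, let $f_i(v)\in(\mathbb R^d)^s$ have $x_v$ in the $j$th factor and $0$ elsewhere. These functions are centered. Let $\mathcal W\subseteq[N]^s$ consist of the possible sequences of states at the starts of the intervals, among paths that make at most $10s$ moves. Then $|\mathcal W|\le N\,2^{11s}D^{10s}\le e^{Cs}$. Define the seminorm
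$$\|z\|=\max_{w\in\mathcal W}\sum_{j=1}^s|\langle x_{w_j},z_j\rangle| .$$
By (16) and independence,
$$\mathbb Ee^{s\|S'\|}\le|\mathcal W|\,2^s(1+6/b)^{sb}\le e^{Cs},$$
so $\|S'\|_2\le C$.

The chain makes no move within a given interval with probability $(1-2\delta)^{b-1}\ge1/e$. It makes more than $10s$ moves in total with probability at most $1/10$. When it makes at most $10s$ moves, we can take $w$ to be its own sequence of starting states, and each interval without a move contributes $b$. Therefore
$$\mathbb E\|S\|\ge b\,(s/e-s/10)\ge bs/4 .$$
Extend the seminorm to $\mathbb R^k$ by ignoring the additional coordinates, and add a sufficiently small multiple of the Euclidean norm. This gives a norm with the same estimates, and proves the first part.

*The dual norm.* When $\delta=1/2$ we have $b=1$, and every walk belongs to $\mathcal W$. Then $|\langle S,z\rangle|\le\|z\|$ for all $z$, so the dual norm satisfies $\|S\|_*\le1$ always. On the other hand, $s=\langle S',S'\rangle\le\|S'\|\,\|S'\|_*$. By Jensen's inequality,
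$$\mathbb E\|S'\|_*\ge\frac{s}{\mathbb E\|S'\|}\ge c\,k^{1/3}.$$
This proves the second part. ∎

When $b=1$, these estimates use only that the sampled sequence always lies in a set $\mathcal W$ of size $e^{O(s)}$. For $n=\lfloor k^{1/3}\rfloor$ and the above $N$, we may take $\mathcal W$ to be the range of any generator with seed length $O(n+\log N)$. This proves the claim in Section 1.1.
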